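# Matching Individual Features Under Unknown Scalar Affine Transformation: Minimax Separation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sets of $n$ Gaussian feature vectors in $\mathbb R^d$ are related by an unknown permutation, scale and shift. Within each set, the unknown noise variances differ by a factor of at most $\rho$. Galstyan, Karagulyan and Minasyan recover the permutation when all features are separated, at the price of a term $\sqrt\rho$ that is absent when the transformation is known. We ask how far a single feature must be from the others in order to be matched, with no assumption on the distances among the others.

For every fixed $d\ge2$ and error probability $\delta\le1/8$, the minimax answer is of order
$$\sqrt{\log n}\ \vee\ \big(\rho^{1/4}\wedge\sqrt n\big)\sqrt{\log(1/\delta)},$$
against $\sqrt{\log(n/\delta)}$ for a known transformation. For this feature-wise guarantee, every estimator therefore pays for the unknown transformation, and the optimal exponent of $\rho$ is $1/4$. The lower bound comes from a closed loop of features on which a translation is almost undone by a cyclic relabeling. A rank procedure without tuning parameters attains it.

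In growing dimension, for large $n\ge d^3$ and $\delta=n^{-2}$, the rate is $d^{1/4}\vee\min\{\sqrt{\rho/d},\rho^{1/4},\sqrt n\}$ up to logarithmic factors.

## 1 Introduction

Guarantees for feature matching are usually stated in terms of the smallest distance between two features. One pair of near-duplicates, such as two similar image patches or a repeated sentence, makes such a guarantee void. One still hopes to match the features that stand apart from all the others. This paper determines when that is possible if the two datasets have different units and origins.

We work in the model of Galstyan, Karagulyan and Minasyan (2026). We observe
$$X_i=\theta_i+\sigma_i\xi_i,\qquad X_j^\#=\theta_j^\#+\sigma_j^\#\xi_j^\#,\qquad i,j\in[n],\tag{1}$$
where the $\xi_i,\xi^\#_j$ are independent standard Gaussian vectors in $\mathbb R^d$. For some permutation $\pi^*$, scale $\tau^*>0$ and shift $\beta^*\in\mathbb R^d$,
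$$\theta_i=\tau^*\theta^\#_{\pi^*(i)}+\beta^*,\qquad \sigma_i=\tau^*\sigma^\#_{\pi^*(i)}>0,\qquad i\in[n].\tag{2}$$
All parameters are unknown. Let $\Theta(\rho)$ be the set of parameters with $\max_{i,j}\sigma_i^2/\sigma_j^2\le\rho$.

**Definition 1.** The *local separation distance* of feature $i$ is
$$\kappa_i:=\min_{j\ne i}\frac{\|\theta_i-\theta_j\|}{(\sigma_i^2+\sigma_j^2)^{1/2}}.$$
The *minimax local separation* $\kappa^*=\kappa^*(n,d,\rho,\delta)$ is the infimum of those $\kappa$ for which some estimator $\hat\pi:[n]\to[n]$ satisfies
$$\mathbf P\big(\hat\pi(i)\ne\pi^*(i)\big)\le\delta\quad\text{for all parameters in }\Theta(\rho)\text{ and all }i\text{ with }\kappa_i\ge\kappa.$$
The estimator need not be a bijection. We write $\kappa_0^*$ for the same quantity when $\tau^*$ and $\beta^*$ are known.

The usual separation distance is $\min_i\kappa_i$. With $\delta=n^{-2}$, the guarantee above matches all separated features simultaneously with probability at least $1-1/n$.

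**Known affine transformation.** Collier and Dalalyan (2016) showed that the minimax order of $\min_i\kappa_i$ for recovering all of $\pi^*$ is $(d\log n)^{1/4}\vee\sqrt{\log n}$. We will see that $\kappa_0^*$ has the same order at $\delta=n^{-2}$, for every $\rho$. So crowded features do no harm to the separated ones when the transformation is known.

**Unknown affine transformation.** Galstyan et al. (2026) standardize the data. They set $Z_i=X_i-\bar X$ and $Z_j^\#=X_j^\#-\bar X^\#$, and estimate the scale by
$$\hat\tau_n=\Big(\sum\nolimits_i\|Z_i\|^2\Big/\sum\nolimits_j\|Z_j^\#\|^2\Big)^{1/2}.\tag{3}$$
They then apply the Least Sum of Logarithms estimator. For $n\ge d$, their sufficient separation has the additional term $\sqrt{\rho\log(1/\delta)}$. They give numerical evidence that their procedure needs this term. They leave open whether any dependence on $\rho$ is unavoidable, and they do not treat partial recovery.

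**Estimation procedure.** Our main estimator does not estimate $\tau^*$ or $\beta^*$. For a unit vector $u$, let $\psi_u(x)$ be the projection of $2\langle u,x\rangle/\|x\|$ onto $[-1,1]$, with $\psi_u(0)=0$. Define the directional ranks
$$\mathrm{rk}_u(x)=\sum_{j=1}^n\psi_u(x-X_j),\qquad \mathrm{rk}^\#_u(x)=\sum_{j=1}^n\psi_u(x-X^\#_j).$$
For $a<b$, take the unit vector pointing from $X_a^\#$ to $X_b^\#$, round it to the grid $(8\sqrt d)^{-1}\mathbb Z^d$, and normalize it. Call the result $u_{ab}$, and put $u_{ba}=-u_{ab}$. We say that *$a$ beats $b$ for feature $i$* if
$$\mathrm{rk}_{u_{ab}}(X_i)<\mathrm{rk}^\#_{u_{ab}}\Big(\frac{X_a^\#+X_b^\#}2\Big).\tag{4}$$
Two indices cannot beat each other. Let $\hat\pi^{\rm rk}(i)$ be the index that beats all the others, or an arbitrary index if there is none. A knockout tournament finds it in $O(n^2d)$ operations.

Our contributions are as follows.

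**1.** For $d\ge2$ we prove a lower bound that depends on $\rho$ and holds for all estimators (Theorem 2). In fixed dimension and for $\rho\ge n^2$, it shows that polylogarithmically many crowded features can spoil the matching of half of the others (Corollary 1).

**2.** We show that $\hat\pi^{\rm rk}$ attains the minimax local separation in every fixed dimension, without knowing $\rho$ or $\delta$ (Theorems 1 and 3).

**3.** For large $n\ge d^3$ and $\delta=n^{-2}$, we find the joint dependence on $d$ and $\rho$ up to logarithmic factors (Theorems 1 and 4).

**Notation.** Norms are Euclidean. We assume $n\ge2$ and $0<\delta\le1/8$ throughout, and we put
$$h:=\sqrt\rho\wedge n.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. A subscript $d$ allows dependence on $d$.

## 2 Related Work

Minimax separation rates for feature matching were obtained by Collier and Dalalyan (2016), and extended to outliers by Galstyan et al. (2022) and Minasyan et al. (2023). Slawski and Sen (2024) recover a permutation under an unknown gradient of a strongly convex function, with identically distributed noise. These results assume a lower bound on the distances between all the features to be matched.

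Partial recovery has been studied for random point clouds by Kunisky and Niles-Weed (2022) and da Rocha Schwengber and Oliveira (2024). Hur and Khoo (2023) match parts of mixture distributions by comparing distance profiles, under conditions involving the largest noise level. We are not aware of an earlier minimax lower bound in model (1)–(2) that grows with $\rho$.

Several of our tools are classical. The ranks in (4) are a clipped version of spatial ranks (Chaudhuri, 1996; Koltchinskii, 1997), which Marden (1998) used to compare two samples. We control them with the infimum convolution inequality of Maurey (1991). The last step of our high-dimensional estimator compares distances to third points, in the spirit of distance profiles. The lower bound uses Le Cam's two-point method, and its new ingredient is the configuration.

## 3 Main theoretical results

We first state the rates and then the three bounds from which they follow. All proofs are in Appendix A.

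**Theorem 1 (Minimax local separation).** Let $d\ge2$ and $\rho\ge1$.

(a) For all $n\ge2$ and $\delta\le1/8$,
$$(\kappa^*)^2\asymp_d\ \log n+h\log(1/\delta),\qquad (\kappa_0^*)^2\asymp_d\ \log(n/\delta).$$

(b) If $\delta\le1/n$ and $48\,d\log^2(2h)\le h\log(1/\delta)$, then $(\kappa^*)^2\asymp h\log(1/\delta)$, with absolute constants.

(c) There is an absolute $n_0$ such that, for $n\ge d^3\vee n_0$ and $\delta=n^{-2}$,
$$\Psi\lesssim\kappa^*\lesssim\Psi\,(\log n)^{3/2},\qquad \Psi:=d^{1/4}\vee\min\big\{\sqrt{\rho/d},\ \rho^{1/4},\ \sqrt n\big\},$$
whereas $\kappa_0^*\asymp(d\log n)^{1/4}\vee\sqrt{\log n}$.

Part (c) gives four regimes, up to logarithmic factors.

| Variance ratio | $\rho\le d^{3/2}$ | $d^{3/2}\le\rho\le d^2$ | $d^2\le\rho\le n^2$ | $\rho\ge n^2$ |
|---|---|---|---|---|
| Known transformation | $d^{1/4}$ | $d^{1/4}$ | $d^{1/4}$ | $d^{1/4}$ |
| Unknown transformation | $d^{1/4}$ | $\sqrt{\rho/d}$ | $\rho^{1/4}$ | $\sqrt n$ |

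For comparison, Galstyan et al. (2026) require separation $d^{1/4}\vee\sqrt\rho$ of every feature, up to logarithms. That condition leaves the non-affine rate at $\rho=d^{1/2}$. They normalize distances by the variances of the centered vectors, $\frac{n-2}n\sigma_i^2+n^{-2}\sum_j\sigma_j^2$. For $n\ge4\vee\rho$ these lie in $[\sigma_i^2/2,2\sigma_i^2]$, so the two normalizations are then equivalent.

### 3.1 Lower bounds

**Theorem 2 (Loop construction).** Let $d\ge2$, $\kappa>0$ and $1\le S\le\sqrt\rho$. Let $m,k\ge1$ be integers with $m+3k\le n$, and put
$$B=\frac{d\log^2S}{k}+\frac{125\kappa^2}{k}\Big\{\frac{(m+k+S)^2}{S^2}+\mathbb 1(S>k)\log^2S\Big\}.\tag{5}$$
There are a set $G$ of $m$ indices and two parameters in $\Theta(\rho)$ with the following properties.

- Under both parameters, $\kappa_i\ge\kappa$ for all $i\in G$.
- Every estimator, under at least one of the two parameters, mismatches at least half of $G$ with probability at least $e^{-B}/4$.
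- If $m+3k=n$, both parameters have $\tau^*=1$.

Taking $m=1$ and $S=k\asymp h$ gives the term $h\log(1/\delta)$ in Theorem 1. Taking $S=n$ and $m=n-3k$ gives the following statement, because then $B\le\log(5/4)$.

**Corollary 1.** Let $d\ge2$, $\rho\ge n^2$, and suppose $k=\lceil C(d+\kappa^2)\log^2n\rceil<n/3$, where $C$ is a large absolute constant. For every estimator there is a parameter in $\Theta(\rho)$ with $\tau^*=1$, and a set of $n-3k$ features with $\kappa_i\ge\kappa$, such that at least half of these features are mismatched with probability at least $1/5$.

For example, fix $d$ and let $\kappa=\log n$. All but $O(\log^4n)$ features then exceed the non-affine threshold by a diverging factor. With a known shift they can all be matched with high probability. With an unknown shift, the worst-case expected number of errors is of order $n$.

### 3.2 Upper bounds

The guarantee for the rank estimator depends on the noise levels only through
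$$h_i:=\min\big\{t\ge1:\ \#\{j:\sigma_j>t\sigma_i\}\le t\big\}.$$
This is a version of the Hirsch index of the ratios $\sigma_j/\sigma_i$. On $\Theta(\rho)$ we have $h_i\le h$.

**Theorem 3 (Rank matching).** Let $d\ge1$, and let the noise levels be arbitrary. If
$$\kappa_i^2\ge C\Big[d+\log n+h_i\big\{\log(1/\delta)+(d\wedge\log n)\big\}\Big],\tag{6}$$
then $\mathbf P(\hat\pi^{\rm rk}(i)\ne\pi^*(i))\le\delta$.

A few extremely noisy features make $\rho$ huge but leave $h_i$ bounded. To make $h_i$ exceed $t$, more than $t$ features must each be more than $t$ times noisier than feature $i$.

Condition (6) requires $\kappa_i\gtrsim\sqrt d$. A second estimator, which uses $\rho$ and $\delta$, goes below this level.

**Theorem 4 (High dimension).** Put $\ell=\log(n/\delta)$.

(i) For all $n,d,\rho$, we have $(\kappa_0^*)^2\lesssim\sqrt{d\ell}+\ell$.

(ii) If $n\ge d^3$, then $(\kappa^*)^2\lesssim\sqrt{d\ell}+\ell+\rho\ell^3/d$.

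**The role of standardization.** Below the threshold some errors are unavoidable, and we can count them. Let
$$\mathcal R(\kappa)=\inf_{\hat\pi}\ \sup_{\Theta(\rho)}\ \mathbf E\,\#\{i:\kappa_i\ge\kappa,\ \hat\pi(i)\ne\pi^*(i)\}.$$

**Proposition 1.** Let $d\ge2$. If $C_d\log n\le\kappa^2\le h$, then $\mathcal R(\kappa)\asymp_d n\wedge(\rho/\kappa^2)$. This order is attained by matching each $Z_i$ to the nearest $\hat\tau_nZ_j^\#$. If $\kappa^2\ge C_dh\log n$, then $\mathcal R(\kappa)\le1/n$.

In fixed dimension, standardization therefore gives the optimal order of errors below the threshold. The bound $\rho/\kappa^2$ on its error count becomes small only at $\kappa\gg\sqrt\rho$. The minimax error count drops much earlier: it falls from order at least $h$ to at most $1/n$ while $\kappa^2$ grows by a logarithmic factor.

## 4 Motivation and Discussion

This section explains the proofs informally and ignores logarithmic factors.

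**The loop.** The part of a caterpillar track that touches the ground stands still while the vehicle moves. Our configuration behaves in the same way. Place about $k$ features with unit noise on a line, at spacing of order $\kappa$. A translation by one spacing moves each of them onto the next, so only the two ends of the line reveal it.

To hide the ends, raise the noise gradually from $1$ to $S$ over $k$ further steps on each side. Then close the loop with an arc of $k$ features at noise level $S$. After the translation and a cyclic relabeling, each feature on the arc is misplaced by about $\kappa$. This is undetectable if $k\kappa^2/S^2\lesssim1$.

The arc lies at distance about $k\kappa$ from the precise features, so these remain separated if $S\lesssim k$. The best choice is $k\asymp S\asymp h$, which gives $\kappa^2\asymp h$. In high dimension, changes of variance are easier to detect. The gradual rise then needs $k\gtrsim d$, which produces the regime $\kappa^2\asymp\rho/d$.

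**The role of the unknown scale.** The loop may contain far fewer than $n$ features, and the others must not reveal the motion. We place them near the fixed point of a dilation, very far from the loop. This dilation barely moves them, and it acts on the loop as a translation.

**Why ranks succeed.** Each term of $\mathrm{rk}_u$ is nondecreasing along a whole cone of directions around $u$. In (4), the true partner contributes a margin of $1$. Any other feature has relative noise $1/\kappa_i$ as seen from $\theta_i$, so it can reduce this margin by about $1/\kappa_i$. Monotonicity compensates for this unless $\sigma_j\gtrsim\kappa_i^2\sigma_i$. About $\kappa_i^2$ such features are needed to overturn the margin, which explains the index $h_i$.

**Dimension one.** On the line the loop has no room to return. Sorting both samples matches feature $i$ correctly on the event $E$ of Appendix A. Hence $(\kappa^*)^2\lesssim\log(n/\delta)$ for $d=1$ and every $\rho$.

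## 5 Conclusion

For matching individual features, an unknown scale and shift have a cost that no estimator avoids. In fixed dimension $d\ge2$, the cost is $(\rho^{1/4}\wedge\sqrt n)\sqrt{\log(1/\delta)}$, and directional ranks attain it adaptively.

Our lower bound uses configurations that contain crowded features. It does not imply that $\rho$ must enter the rate when all $n$ features are assumed separated. In growing dimension, we leave open the logarithmic factors in Theorem 1(c), and the rate for $n<d^3$ outside the range of Theorem 1(b).

## Appendix A. Postponed proofs from Section 3

We use three lemmas. The first combines Le Cam's inequality (Tsybakov, 2009, Section 2.4) with the formula for the affinity of two Gaussians. The other two are proved in Appendix B.

**Lemma 1.** Let $H(P,Q)=-2\log\int\sqrt{dP\,dQ}$. Every event $A$ satisfies $P(A)\vee Q(A^c)\ge e^{-H(P,Q)}/4$. The quantity $H$ is additive over products, and
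$$H\big(\mathcal N(x,s^2I_d),\mathcal N(y,t^2I_d)\big)=\frac{\|x-y\|^2}{2(s^2+t^2)}+d\log\frac{s^2+t^2}{2st}\le\frac{\|x-y\|^2}{2(s\vee t)^2}+\frac d2\log^2\frac st.$$

**Lemma 2 (Maurey, 1991).** Let $U\sim\mathcal N(\theta,\sigma^2I_d)$. If measurable $f,g\ge0$ satisfy $f(x)g(y)\le\exp(\|x-y\|^2/(4\sigma^2))$ for all $x,y$, then $\mathbf Ef(U)\,\mathbf Eg(U)\le1$.

**Lemma 3.** Let $u$ be a unit vector and $K_u=\{w:\langle u,w\rangle\ge\|w\|/2\}$.

(i) If $\|w\|\le a/3$, then $au+w\in K_u$.

(ii) If $w\in K_u$ and $x,x+w\ne0$, then $\psi_u(x+w)\ge\psi_u(x)$.

(iii) For $x,y\neq0$, we have $|\psi_u(x)-\psi_u(y)|\le2\|x-y\|/(\|x\|\wedge\|y\|)$.

(iv) Each $u_{ab}$ is within $1/8$ of the unit vector from $X_a^\#$ to $X_b^\#$. It belongs to a deterministic set $\mathcal U$ with $|\mathcal U|\le e^{4d}$.

For the upper bounds, put $Y_j=\tau^*X^\#_{\pi^*(j)}+\beta^*$. All the $X_j$ and $Y_j$ are independent, and $X_j,Y_j\sim\mathcal N(\theta_j,\sigma_j^2I_d)$. Our procedures for an unknown transformation are invariant under translations and dilations of either sample. We may therefore take the second sample to be $(Y_j)$, with $\pi^*=\mathrm{id}$, and assume $\min_j\sigma_j=1$.

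For a fixed feature $i$, write $r_j=\|\theta_j-\theta_i\|$ for $j\ne i$, and $r=r_i=\min_{j\ne i}r_j$. Then $r_j\ge\kappa_i\sigma_j$ for every $j\in[n]$. Let $A_j$ be the closed ball with center $\theta_j$ and radius $r_j/100$, and let
$$E=\{X_j,Y_j\in A_j\text{ for all }j\in[n]\}.$$
For $\kappa_i\ge100\sqrt d$, Gaussian concentration gives
$$\mathbf P(E^c)\le2n\exp\big(-(\kappa_i/100-\sqrt d)^2/2\big).\tag{7}$$

### A.1 Proof of Theorem 2

**The configuration.** Identify the plane of the first two coordinates with $\mathbb C$. For $t=0,\dots,k$, put
$$q_t=S^{t/k},\qquad D_t=t\vee(q_t-1).$$
Let $p=(m-1)/2$, $R=p+D_k$ and $N=m+3k$. Define the pairs $(z_j,\sigma_j)$, $j=1,\dots,N$, in the following order.

| Part | Position $z$ | Noise $\sigma$ | Range |
|---|---|---|---|
| Left ramp | $-p-D_t$ | $q_t$ | $t=k,\dots,1$ |
| Base | $-p+t$ | $1$ | $t=0,\dots,m-1$ |
| Right ramp | $p+D_t$ | $q_t$ | $t=1,\dots,k$ |
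| Arc | $R\exp(\mathrm i\pi t/(k+1))$ | $S$ | $t=1,\dots,k$ |

Set $L=3\kappa$ and $\theta_j=Lz_j$, and let $G$ index the base. The variance ratio is $S^2\le\rho$.

Two base features have normalized distance at least $L/\sqrt2$. A ramp feature with index $t$ is at distance at least $LD_t$ from the base, and its noise level is $q_t\le1+D_t\le2D_t$. The same holds for the arc, with $t=k$. Hence $\kappa_i\ge L/\sqrt5>\kappa$ for $i\in G$.

**Two hypotheses when $N=n$.** Both hypotheses use these $\theta_j,\sigma_j$ and have $\tau^*=1$.

- Under $P_0$, take $\pi^*(j)=j$ and $\beta^*=0$.
- Under $P_1$, take $\pi^*(j)=j+1$ modulo $N$ and $\beta^*=-L$.

The first sample has the same law under both. The vector $X^\#_{j+1}$ has law $\mathcal N(\theta_{j+1},\sigma_{j+1}^2I_d)$ under $P_0$ and $\mathcal N(\theta_j+L,\sigma_j^2I_d)$ under $P_1$. By Lemma 1,
$$H(P_0,P_1)\le\frac{9\kappa^2}2\sum_{j=1}^N\frac{|z_{j+1}-z_j-1|^2}{(\sigma_j\vee\sigma_{j+1})^2}+\frac d2\sum_{j=1}^N\log^2\frac{\sigma_{j+1}}{\sigma_j}.\tag{8}$$
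The noise level changes only at the $2k$ ramp steps, each time by a factor $S^{\pm1/k}$. So the last term equals $d\log^2S/k$. We split the first sum into three parts.

*Base.* These $m-1$ steps contribute zero.

*Ramps.* If $S\le k$, convexity gives $q_t-1\le(S-1)t/k\le t$. Then $D_t=t$ and the contribution is zero. In general $D_t$ is convex in $t$, with $D_0=0$ and $D_1\ge1$. Therefore
$$1\le D_t-D_{t-1}\le1\vee(q_t-q_{t-1}).$$
It follows that $|D_t-D_{t-1}-1|/q_t\le1-S^{-1/k}\le(\log S)/k$. The two ramps contribute at most $2\log^2S/k$.

*Arc.* There are $k+1$ steps from $R$ to $-R$, each of length at most $\pi R/(k+1)$. Since $R\ge k$, each satisfies $|z_{j+1}-z_j-1|\le(2+\pi)R/(k+1)$. They contribute at most $27R^2/(kS^2)$, and $R\le m+k+S$.

Substituting in (8) gives the strict inequality $H(P_0,P_1)<B$.

**Two hypotheses when $N<n$.** Let $M$ be large. For $j>N$, put $\theta_j=-M$ and $\sigma_j=1$, and let both permutations fix $j$. Keep the identity transformation under $P_0$. Under $P_1$, take
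$$\theta^\#_{\pi^*(j)}=(1+L/M)\theta_j+L,\qquad\sigma^\#_{\pi^*(j)}=(1+L/M)\sigma_j.$$
This is of the form (2). The map $x\mapsto(1+L/M)x+L$ fixes $-M$, and on the loop it converges to the translation by $L$ as $M\to\infty$. The added features contribute $o(1)$ to $H$, and the contribution of the loop converges to its previous value. For large $M$ we thus have $H(P_0,P_1)\le B$, and still $\kappa_i\ge\kappa$ on $G$.

**Conclusion.** Let $A$ be the event that $\hat\pi(i)\ne i$ for at least $m/2$ indices $i\in G$. On $A$, at least half of $G$ is mismatched under $P_0$. The two permutations disagree everywhere on $G$, so on $A^c$ at least half of $G$ is mismatched under $P_1$. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 3

Put $\lambda=2\{\log(2/\delta)+(4d\wedge\log n)\}$. By (6) and (7),
$$\mathbf P(E^c)\le\delta/2,\qquad\kappa_i^2\ge72\lambda h_i.$$
For $j\ne i$ and a unit vector $u$, define
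$$\Delta_j(u)=\psi_u(X_i-X_j)-\psi_u(X_i+ru/8-Y_j).$$

**Step 1: the margin.** Work on $E$ and fix $b\ne i$. Write $Y_b-Y_i=te$ with $\|e\|=1$, so that $t\ge0.98r$. Put $u=u_{ib}$ and $M=(Y_i+Y_b)/2$. Then
$$M-(X_i+ru/8)=(t/2-r/8)u+w,\qquad w=t(e-u)/2+Y_i-X_i.$$
Here $t/2-r/8\ge0.37t$ and $\|w\|\le t/16+r/50\le0.09t$. So this vector lies in $K_u$ by Lemma 3(i).

By Lemma 3(ii), almost surely $\psi_u(M-Y_j)\ge\psi_u(X_i+ru/8-Y_j)$ for all $j\ne i$. Moreover $\psi_u(M-Y_i)=1$ and $\psi_u(X_i-X_i)=0$. Hence
$$\mathrm{rk}_u(X_i)-\mathrm{rk}_u^\#(M)\le-1+\sum_{j\ne i}\Delta_j(u).\tag{9}$$

**Step 2: a bound for one term.** Let $z\in A_i$ and $x,y\in A_j$ with $j\ne i$. Put $\eta=r/24$. We claim that
$$\psi_u(z-x)-\psi_u(z+ru/8-y)\le\frac3{r_j}\big(\|x-y\|-\eta\big)_+.\tag{10}$$
Let $x'$ be the point of the segment $[x,y]$ at distance $\eta\wedge\|x-y\|$ from $y$. By Lemma 3(i), $ru/8+x'-y\in K_u$. Thus $\psi_u(z+ru/8-y)\ge\psi_u(z-x')$, both arguments being nonzero. Since $\|z-x\|$ and $\|z-x'\|$ are at least $0.98r_j$, Lemma 3(iii) gives (10).

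In particular, $\Delta_j(u)\le0.06$ on $E$.

**Step 3: exponential moments.** For every $s\ge0$,
$$\frac{3\lambda}{r_j}(s-\eta)_+\le\frac{s^2}{4\sigma_j^2}+\varepsilon_j,\qquad \varepsilon_j:=\Big(\frac{9\lambda^2\sigma_j^2}{r_j^2}-\frac{3\lambda\eta}{r_j}\Big)_+.$$
Fix $u$ and condition on $X_i=z\in A_i$. By (10), Lemma 2 applies to
$$f(x)=e^{\lambda\psi_u(z-x)-\varepsilon_j}\mathbb 1_{A_j}(x),\qquad g(y)=e^{-\lambda\psi_u(z+ru/8-y)}\mathbb 1_{A_j}(y).$$
It yields
$$\mathbf E\big[e^{\lambda\Delta_j(u)}\mathbb 1(X_j,Y_j\in A_j)\mid X_i=z\big]\le e^{\varepsilon_j}.$$

If $\varepsilon_j>0$, then $3\lambda\sigma_j^2/r_j>r/24$. Since $r_j\ge\kappa_i\sigma_j$ and $r\ge\kappa_i\sigma_i$, this forces
$$\sigma_j>\frac{\kappa_i^2}{72\lambda}\,\sigma_i\ge h_i\sigma_i.$$
There are at most $h_i$ such indices, and each has $\varepsilon_j\le9\lambda^2/\kappa_i^2$. Therefore $\sum_j\varepsilon_j\le\lambda/8$.

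By conditional independence and Markov's inequality, every fixed $u$ and $J\subset[n]\setminus\{i\}$ satisfy
$$\mathbf P\Big(E\cap\Big\{\sum_{j\in J}\Delta_j(u)\ge\frac58\Big\}\Big)\le e^{-\lambda/2}.\tag{11}$$
By further conditioning, (11) also holds when $u$ is a function of the observations with indices outside $J$.

**Step 4: union bounds.** Suppose that $E$ holds and $i$ fails to beat some $b$. By (9), $\sum_{j\ne i}\Delta_j(u_{ib})\ge1$. We bound the probability of this event in two ways.

A union bound over $u\in\mathcal U$ in (11) gives $e^{4d-\lambda/2}$. Alternatively, removing the term $j=b$ leaves a sum of at least $0.94$. As $u_{ib}$ depends only on $Y_i$ and $Y_b$, a union bound over $b$ gives $ne^{-\lambda/2}$.

The smaller of these two bounds equals $\delta/2$. Adding $\mathbf P(E^c)$ finishes the proof. ∎

### A.3 Proof of Theorem 4

We prove (ii) first. Put $\gamma^2=\ell+\rho\ell^3/d$ and $\zeta=\sqrt{\ell/d}$. We use absolute constants $c_1,C_1,c_0$, chosen in this order. The constant in the assumption $\kappa_i^2\ge C(\sqrt{d\ell}+\gamma^2)$ is chosen last.

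If $\gamma^2>c_0d$, Theorem 3 already gives the result, because $2\ell\sqrt\rho\le d+\rho\ell^2/d$. So assume $\gamma^2\le c_0d$. Then $\zeta^2\le c_0$ and $\rho\le c_0d^2$.

**The estimator.** Fix $i$ and put
$$R=\|Z_i\|,\qquad e=Z_i/R,\qquad\hat\sigma=d^{-1/2}\min_j\mathrm{dist}(Z_i,\mathbb RZ_j^\#),\qquad k=c_1d/\ell^2.$$
Note that $\hat\sigma\sqrt d\le R$. We first define a scale estimate $\hat a$ tailored to feature $i$.

*Case 1: more than $k$ of the $Z_j$ have norm at least $R/2$.* Take $\hat a=\hat\tau_n$ from (3).

*Case 2: otherwise.* We match radial quantiles inside a cone around $e$. Let $\omega$ be the smallest element of $\{2^t:t\in\mathbb Z\}$ that is at least $12\hat\sigma\sqrt{d+\rho}/R$. With $\chi(t)=1\wedge(2-t)_+$, define
$$w(x)=\chi\Big(\frac1\omega\Big\|\frac x{\|x\|}-e\Big\|\Big),\qquad F=\frac12+\sum_{j:\|Z_j\|>R}w(Z_j),\qquad F^\#(t)=\sum_{j:\|Z_j^\#\|\ge t}w(Z_j^\#).$$
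Take $\hat a=R/\sup\{t>0:F^\#(t)\ge F\}$, or $\hat a=\hat\tau_n$ if this set is empty.

In both cases, let $I=\{a>0:|\log(a/\hat a)|\le C_1\gamma\hat\sigma/R\}$. For $b\in[n]$ and $a>0$, put
$$T(b,a)=\max_W\Big|\log\frac{\|Z_i-W\|}{\|aZ_b^\#-W\|}\Big|,$$
where $W$ ranges over the $Z_j$ with $j\ne i$ and the $aZ_j^\#$ with $j\ne b$. The estimate of $\pi^*(i)$ is a minimizer of $b\mapsto\inf_{a\in I}T(b,a)$.

We now use the normalization above, so that $Z_j^\#=Y_j-\bar Y$ and $1\le\sigma_j\le\sqrt\rho$. We also place the origin so that $\sum_j\theta_j=0$.

**Step 1: a good event.** Let $U=\theta+\sigma\xi$ and $V=\theta+\sigma\xi'$, with $\xi,\xi'$ independent standard Gaussian vectors. Fix a $2$-Lipschitz function $f$, a line $\Lambda$ and a vector $v$. For small $c_0$, standard Gaussian and chi-squared tail bounds show that the following hold with probability at least $1-e^{-10\ell}$:
$$|f(U)-f(V)|\le C\sigma\sqrt\ell,\qquad\mathrm{dist}(U,\Lambda)\ge0.9\sigma\sqrt d,\qquad\|\xi\|\le1.1\sqrt d,\tag{12}$$
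$$|\langle v,\xi\rangle|\le C\|v\|\sqrt\ell,\qquad\big|\|\xi\|^2-d\big|+|\langle\xi,\xi'\rangle|\le C\sqrt{d\ell}.\tag{13}$$
For the distance bound, note that $\mathrm{dist}(U,\Lambda)^2/\sigma^2$ stochastically dominates $\chi^2_{d-1}$. The function $f$ and the line $\Lambda$ may depend on variables independent of the vectors to which they are applied.

Write $\|Z\|_F^2=\sum_j\|Z_j\|^2$. Since $\|Z\|_F$ is a $\sqrt\rho$-Lipschitz function of $(\xi_j)$, with the same probability
$$\big|\|Z\|_F-\|Z^\#\|_F\big|\le C\sqrt{\rho\ell}.\tag{14}$$

We use $O(n)$ instances of these bounds. Their intersection $\mathcal G$ has probability at least $1-\delta/2$, and we work on $\mathcal G$. As $n\ge d^3$,
$$\|\bar X\|\vee\|\bar Y\|\le1.1\sqrt{d\rho/n}\le1.1\sqrt\rho/d\le1/2.\tag{15}$$
The vector $X_i$ is independent of the lines $\mathbb RZ_j^\#$. So (12) and (15) give
$$\|Z_i-Z_i^\#\|\le3\sigma_i\sqrt d,\qquad\sigma_i/2\le\hat\sigma\le3\sigma_i.\tag{16}$$

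Call $\|X_j\|,\|Y_j\|,\|Z_j\|,\|Z_j^\#\|$ the *four norms of $j$*. By (12) and (15), they are all at least $\sigma_j\sqrt d/2$, and they differ by at most $C\sigma_j\sqrt\ell$. Their ratios are therefore at most $e^{C\zeta}$.

**Step 2: the interval $I$ contains the true scale $1$.** In Case 1 we have $\|Z\|_F\ge R\sqrt k/2$. By (14) and $\hat\sigma\ge1/2$,
$$|1/\hat a-1|\le\frac{C\sqrt{\rho\ell}}{R\sqrt k}\le Cc_1^{-1/2}\,\frac{\gamma\hat\sigma}R.$$
Since $\gamma\hat\sigma/R\le\sqrt{c_0}$, this gives $1\in I$ for large $C_1$ and small $c_0$.

Now consider Case 2. By (16), $w(Z_i^\#)=1$ and $R\omega\ge6\sqrt\rho$. Put $e_0=X_i/\|X_i\|$, so that $\|e-e_0\|\le2\|\bar X\|/R\le\omega$. Call $j$ *active* if $w(Z_j)>0$ or $w(Z_j^\#)>0$.

*Radii of active features.* Suppose $j\ne i$ and $w(Z_j)>0$. Then (12) and (15) give
$$\sigma_j\sqrt d/2\le\mathrm{dist}(Z_j,\mathbb Re_0)\le3\omega\|Z_j\|.$$
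The same holds for $Z_j^\#$ if $w(Z_j^\#)>0$. Also $\sigma_i\sqrt d\le\omega R$. Hence, for $\eta=C\omega\zeta$ with $C$ large,
$$\text{the four norms of every active }j\text{ have ratios less than }e^{\eta/2}.\tag{17}$$
By the definition of $\omega$, we have $\eta\le C\gamma\hat\sigma/R\le C\sqrt{c_0}$.

*Sums of weights.* Define
$$J_\pm=\{j\ne i:\ \|X_j\|\vee\|Y_j\|\ge e^{\pm\eta}\|X_i\|\}.$$
Since $\eta$ and $\zeta$ are small, every $j\in J_\pm$ has $\|Z_j\|\wedge\|Z_j^\#\|\ge R/2$. Thus $|J_\pm|\le k$. We claim that, outside an event of probability $\delta/2$,
$$\Big|\sum_{j\in J_\pm}\big(w(Z_j)-w(Z_j^\#)\big)\Big|<\frac12.\tag{18}$$

Define $w_0$ as $w$, with $e_0$ in place of $e$. For $j\in J_\pm$, (15) gives
$$|w(Z_j)-w_0(X_j)|\vee|w(Z_j^\#)-w_0(Y_j)|\le\frac{6(\|\bar X\|\vee\|\bar Y\|)}{R\omega}\le\frac{1.1}d.$$
These errors add up to at most $2.2k/d\le1/4$. It remains to bound the sum of the differences $w_0(X_j)-w_0(Y_j)$.

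The functions $\|x\|$ and $\big\|x-\|x\|e_0\big\|$ are $2$-Lipschitz, and both are at least $\mathrm{dist}(x,\mathbb Re_0)$. By (12), each changes by a factor of at most $e^{C\zeta}$ between $X_j$ and $Y_j$. Their ratio is $\big\|x/\|x\|-e_0\big\|$, and $t\mapsto\chi(e^t)$ is $2$-Lipschitz. Hence $|w_0(X_j)-w_0(Y_j)|\le C\zeta$.

On $\mathcal G$, the number $\omega$ is within a constant factor of $\sigma_i\sqrt{d+\rho}/\|X_i\|$. Given $X_i$, it therefore has $O(1)$ possible values. Fix one such value, and condition on $X_i$ and the unordered pairs $\{X_j,Y_j\}$, $j\ne i$. We do not condition on $\mathcal G$. The sets $J_\pm$ and the absolute differences are now fixed, while the signs are independent and uniform.

Whenever $|J_\pm|\le k$ and the absolute differences are at most $C\zeta$, Hoeffding's inequality bounds the conditional probability that the sum reaches $1/4$ in absolute value by
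$$2\exp\big(-c/(k\zeta^2)\big)=2\exp(-c\ell/c_1).$$
For small $c_1$, a union bound over the values of $\omega$ and the two sets proves (18).

*Comparison of quantiles.* By (17), an active $j$ with $\|Z_j\|>R$ lies in $J_-$. Again by (17), every active $j\in J_-\cup\{i\}$ has $\|Z_j^\#\|\ge Re^{-2\eta}$. Hence
$$F^\#(Re^{-2\eta})\ge1+\sum_{J_-}w(Z_j^\#)>\frac12+\sum_{J_-}w(Z_j)\ge F.$$
Similarly, an active $j$ with $\|Z_j^\#\|\ge Re^{2\eta}$ lies in $J_+$, and every active $j\in J_+$ has $\|Z_j\|>R$. Hence
$$F^\#(Re^{2\eta})\le\sum_{J_+}w(Z_j^\#)<\frac12+\sum_{J_+}w(Z_j)\le F.$$
As $F^\#$ is nonincreasing, $|\log\hat a|\le2\eta$. So $1\in I$ in Case 2 as well, for large $C_1$.

**Step 3: the true partner minimizes $T$.** For $j\ne i$ and $W\in\{X_j,Y_j\}$, apply (12) to $X_i,Y_i$ conditionally on $W$. The distances $\|X_i-W\|$ and $\|Y_i-W\|$ are at least $0.9\sigma_i\sqrt d$, and they differ by at most $C\sigma_i\sqrt\ell$. By (15), centering changes each distance by at most $1$. Therefore
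$$T(i,1)\le C\zeta.\tag{19}$$

Now let $b\ne i$ and $a\in I$, and put $s^2=\sigma_i^2+\sigma_b^2$. Then $r_b\ge\kappa_is$. Since $1\in I$, we have $|\log a|\le2C_1\gamma\hat\sigma/R$, and so $|a-1|\le1/10$ for small $c_0$. Also $\|\theta_i\|\le R+2\sigma_i\sqrt d\le5R$. By the assumption on $\kappa_i$,
$$|a-1|\,\|\theta_i\|\le CC_1\gamma\sigma_i\le r_b/10,\qquad|a-1|\,\|\theta_b\|\le r_b/5.$$

Expand the following squared distances using (13) and (15). The error terms total at most $C(sr_b\sqrt\ell+s^2\sqrt{d\ell})\le r_b^2/10$. This is uniform in $a\in I$, because the inner products involved do not depend on $a$. We obtain
$$Q_1:=\|Z_i-Z_b\|^2+\|aZ_i^\#-aZ_b^\#\|^2\ge(1+a^2)ds^2+r_b^2,$$
$$Q_2:=\|Z_i-aZ_i^\#\|^2+\|Z_b-aZ_b^\#\|^2\le(1+a^2)ds^2+r_b^2/2.$$
The choices $W=Z_b$ and $W=aZ_i^\#$ in the definition of $T$ give $Q_1\le e^{2T(b,a)}Q_2$. Consequently
$$T(b,a)\ge c\,\big(1\wedge\kappa_i^2/d\big).$$
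This exceeds the bound in (19), because $\zeta$ is small and $\kappa_i^2\ge C\sqrt{d\ell}$. Part (ii) follows.

**Part (i).** When the transformation is known, the $Y_j$ are observed up to their order. If $\ell>c_0d$, match $X_i$ to the nearest $Y_j$. This succeeds on $E$, and (7) applies. Otherwise, use Step 3 with the uncentered $X_j,Y_j$ and $I=\{1\}$. That argument then needs only (12) and (13), with no condition on $n$ or $\rho$. ∎

### A.4 Proof of Theorem 1

**Upper bounds.** Theorem 4(i) gives the bounds on $\kappa_0^*$. Theorem 3 and $h_i\le h$ give the bounds on $\kappa^*$ in (a) and (b). For (c), use Theorem 4(ii) if $\rho\le d^2$. If $\rho>d^2$, then $h\ge d$ and Theorem 3 gives $(\kappa^*)^2\lesssim h\log n$.

**Lower bounds for $\kappa_0^*$.** These also apply to $\kappa^*\ge\kappa_0^*$. Take the identity transformation, unit noise, $\|\theta_1\|=\sqrt2\kappa$, and $\theta_j=0$ for $j>1$. Then $\kappa_1=\kappa$. Let $P_j$ be the law of the data when $\pi^*(1)=j$, and suppose that $P_j(\hat\pi(1)\ne j)\le\delta$ for all $j$.

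Since $H(P_1,P_2)=\kappa^2$, Lemma 1 gives
$$\kappa^2\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.$$
Next, let $Q$ be the law obtained by setting all means of the second sample to zero. Some $j$ has $Q(\hat\pi(1)=j)\le1/n$, and $\mathbf E_Q(dP_j/dQ)^2=e^{2\kappa^2}$. By the Cauchy–Schwarz inequality, $7/8\le e^{\kappa^2}/\sqrt n$, so $\kappa^2\ge\frac14\log n$. Thus
$$(\kappa_0^*)^2\gtrsim\log(n/\delta).\tag{20}$$

For (c) we use Theorem 2 of Collier and Dalalyan (2016). It provides absolute constants $c,c'>0$ with the following property. For $n\ge6$, equal noise levels and a known transformation, every permutation estimator errs with probability greater than $c'$ on some configuration with
$$\min_i\kappa_i\ge c\{(d\log n)^{1/4}\vee\sqrt{\log n}\}.$$
A feature-wise error of $n^{-2}$ gives an overall error of at most $1/n$, which is less than $c'$ for $n\ge n_0$. Hence $\kappa_0^*\gtrsim(d\log n)^{1/4}\vee\sqrt{\log n}$.

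**Lower bounds depending on $\rho$.** Apply Theorem 2 with $m=1$ and $S\le k$. Then $B\le d\log^2S/k+1125\kappa^2k/S^2$, and the error probability exceeds $\delta$ if $B<\log(1/(4\delta))$. Therefore
$$\frac{d\log^2S}k\le\frac16\log\frac1\delta\quad\Longrightarrow\quad(\kappa^*)^2\gtrsim\frac{S^2}k\log\frac1\delta.\tag{21}$$

For (a) and (b), take $S=k=\lfloor h/4\rfloor$. The condition in (21) holds in (a) once $h$ exceeds a constant depending on $d$. It holds in (b) once $h\ge4$. Smaller values of $h$ are covered by (20).

For (c), take $S=1\vee(h/8)$ and $k=\lceil S\vee3d\log n\rceil$. Then $1+3k\le n$ for $n\ge d^3\vee n_0$, and the condition in (21) holds. We get
$$(\kappa^*)^2\gtrsim h\wedge\frac{h^2}d=\min\{\rho/d,\sqrt\rho,n\}.$$
Together with the lower bound on $\kappa_0^*$, this proves (c). ∎

### A.5 Proof of Proposition 1

**Upper bound.** Matching $Z_i$ to the nearest $\hat\tau_nZ_j^\#$ is the same as choosing the $Y_j$ nearest to $X_i+v_i$, where
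$$v_i=(1/\hat\tau_n-1)Z_i+\bar Y-\bar X.$$
Since $\sum_iZ_i=0$,
$$\mathbf E\sum_i\|v_i\|^2=\mathbf E\big(\|Z^\#\|_F-\|Z\|_F\big)^2+n\,\mathbf E\|\bar Y-\bar X\|^2\le2\rho+2d\rho.$$
The bound on the first term is the Gaussian Poincaré inequality.

A feature with $\kappa_i\ge\kappa$ is matched correctly if $E$ holds and $\|v_i\|\le\kappa/4$, because $\kappa\le r$. For $\kappa^2\ge C_d\log n$, (7) gives $\mathbf P(E^c)\le n^{-2}$. By Markov's inequality, the expected number of errors among such features is at most $1/n+32(d+1)\rho/\kappa^2$. It is also at most $n$.

**Lower bound.** Let $C_d\log n\le\kappa^2\le h$, and put $x=n\wedge(\rho/\kappa^2)$. Then $x\ge h\ge4$. Apply Theorem 2 with $m=k=\lfloor x/4\rfloor\ge x/8$ and $S=k\wedge\sqrt\rho$. This gives
$$B\le d+1125\max\{\kappa^2/k,\ \kappa^2k/\rho\}\le d+9000.$$
Hence $\mathcal R(\kappa)\ge ke^{-B}/8\gtrsim_dx$.

The last assertion follows from Theorem 3 with $\delta=1/(2n^2)$. ∎

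## Appendix B. Proofs of the technical lemmas

### B.1 Proof of Lemma 2

Let $\varphi$ be the density of $U$. The parallelogram identity gives
$$\varphi(x)\varphi(y)=\varphi\Big(\frac{x+y}2\Big)^2\exp\Big(-\frac{\|x-y\|^2}{4\sigma^2}\Big).$$
By the assumption, $\sqrt{(f\varphi)(x)\,(g\varphi)(y)}\le\varphi((x+y)/2)$ for all $x,y$. The Prékopa–Leindler inequality then gives $\int f\varphi\int g\varphi\le(\int\varphi)^2=1$. ∎

### B.2 Proof of Lemma 3

(i) We have $\langle u,au+w\rangle\ge a-\|w\|\ge(a+\|w\|)/2\ge\|au+w\|/2$.

(ii) There is nothing to prove if $\psi_u(x)=-1$. Otherwise put $t=\psi_u(x)/2$, so that $|t|\le1/2$ and $\langle u,x\rangle\ge t\|x\|$. Then
$$\langle u,x+w\rangle\ge t\|x\|+|t|\,\|w\|\ge t\|x+w\|,$$
which gives $\psi_u(x+w)\ge2t$.

(iii) Projection onto $[-1,1]$ is $1$-Lipschitz, and
$$\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\,\|y\|\,\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|^2.$$

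(iv) Rounding moves a unit vector by at most $1/16$, and normalizing moves it by at most a further $1/16$. The grid cubes centered at the possible rounded vectors and their negatives have disjoint interiors, and they lie in the ball of radius $9/8$. Each cube has volume $(8\sqrt d)^{-d}$, and the ball has volume at most $(9/8)^d(2\pi e/d)^{d/2}$. So there are at most $(9\sqrt{2\pi e})^d\le e^{4d}$ cubes. ∎
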